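# The Learning Coefficient of Latent Dirichlet Allocation for Sparse True Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian free energy and generalization error of latent Dirichlet allocation (LDA) are governed by its learning coefficient. Hayashi determined this coefficient by an argument that requires every word to have positive probability in every document. We show that his formula fails whenever one of these probabilities is zero. The coefficient then grows linearly in the number of topics instead of saturating, and we find the slope for every true distribution. Our main theorem treats separable true distributions, which include both the positive case and the model with anchor words and pure documents. It gives a formula in terms of the zero pattern. The formula is always a lower bound, and it is exact under a combinatorial condition. The condition holds, for any number of topics, when the true vocabularies are disjoint or when each document has a single true topic.

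## 1. Introduction

Latent Dirichlet allocation (LDA) [4] describes the word frequencies of each document as a mixture of topics. The number of topics must be chosen by the user, and it often exceeds the true number. LDA is a singular statistical model, so its marginal likelihood is not governed by half the parameter dimension. That role is played by the learning coefficient $\lambda$, a real log canonical threshold (RLCT) [14]. Its value is needed, for example, in the singular BIC [6].

Aoyagi and Watanabe [1] found the RLCT of unconstrained matrix factorization (MF), and Treisman [13] recently gave another proof. For LDA, Hayashi and Watanabe [11] obtained an upper bound, and Hayashi [9] obtained the exact value by reducing LDA to MF. The statement in [9] does not exclude zero probabilities. Its proof, however, compares the Kullback–Leibler (KL) divergence with a squared norm, and [11] establishes this comparison for strictly positive true factors. The recent bound for non-negative MF in [10] also assumes strictly positive true factors.

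Positivity is a serious restriction, since topics and topic proportions are expected to be sparse [3]. Moreover, anchor words and pure documents, which are standard conditions for identifying topics [2, 5], together force zero probabilities.

This paper extends the theorem of [9] to true distributions with zeros. The answer changes even in the smallest case. With two words, two documents that each use their own word, and $H\ge2$ topics, the formula of [9] gives $\lambda=1$, whereas the correct value is $\lambda=2H$.

Section 2 sets up the framework and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Framework of Bayesian Inference and its Theory

Write $[M]=\{1,\dots,M\}$. There are $M$ words and $N$ documents. A matrix is *stochastic* if it is non-negative and its columns sum to one. The parameter of LDA is a pair $(A,B)$ of stochastic matrices of sizes $M\times H$ and $H\times N$. The true matrix is $Q=A_0B_0$, where $A_0,B_0$ are stochastic with inner dimension $H_0\le H$.

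We observe $n$ independent word–document pairs from $q(i,j)=q'_jQ_{ij}$, where the document probabilities $q'_j>0$ are fixed. The model is $p(i,j)=q'_j(AB)_{ij}$, and $K(A,B)=\mathrm{KL}(q\|p)$. The prior density $\varphi$ is bounded, and bounded away from zero near $K^{-1}(0)$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants independent of $\varepsilon$ and $n$. The RLCT $\lambda$ and its multiplicity $m$ are defined by the largest pole $-\lambda$ of $\int K^z\varphi$ and its order. Equivalently [12, 14],
$$\operatorname{vol}\{K\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}(\log 1/\varepsilon)^{m-1}\qquad(\varepsilon\to0).\tag{1}$$

Let $\mathcal Z=\{(i,j):Q_{ij}=0\}$ and
$$\Delta(P)=\sum_{(i,j)\notin\mathcal Z}(P_{ij}-Q_{ij})^2+\sum_{(i,j)\in\mathcal Z}P_{ij}.$$
For $P=AB$ we have $K=\sum_{i,j}q'_j\{Q_{ij}\log(Q_{ij}/P_{ij})-Q_{ij}+P_{ij}\}$. Hence $K\asymp\Delta(AB)$ near $K^{-1}(0)$, and $\Delta(AB)$ may replace $K$ in (1). Note that the entries in $\mathcal Z$ enter linearly.

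Let $F_n$ be the negative log marginal likelihood and $S_n$ the empirical entropy. Let $G_n$ be the generalization error, the KL divergence from $q$ to the predictive distribution. The usual expansions [14] assume that $p$ and $q$ have the same support, so we verify directly that $\lambda$ keeps its meaning here.

**Proposition 2.1.** Put $\ell_n=\lambda\log n-(m-1)\log\log n$. Then
$$\mathbb E|F_n-nS_n-\ell_n|=O(1),\qquad\sum_{t<n}\mathbb E[G_t]=\ell_n+O(1).$$

*Proof.* Let $\hat q$ be the empirical distribution and $K_n=\mathrm{KL}(\hat q\|p)-\mathrm{KL}(\hat q\|q)$. Then $F_n-nS_n=-\log\int e^{-nK_n}\varphi$. Jensen's inequality for the density proportional to $e^{-nK}\varphi$, together with (1), gives
$$\mathbb E[F_n-nS_n]\le-\log\int e^{-nK}\varphi=\ell_n+O(1).$$
The Hellinger distance $d(q,p)=\|\sqrt q-\sqrt p\|$ satisfies $d^2\le\mathrm{KL}$ and $d(q,p)^2\gtrsim\Delta(AB)$. The triangle inequality gives $K_n\ge\frac12d(q,p)^2-2\mathrm{KL}(\hat q\|q)$. Therefore
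$$F_n-nS_n\ge\ell_n-O(1)-2n\mathrm{KL}(\hat q\|q).$$
Bounding KL by $\chi^2$ shows $\mathbb E[n\mathrm{KL}(\hat q\|q)]\le MN$, which proves the first claim. The sum in the second claim equals $\mathbb E[F_n-nS_n]$. ∎

We use the following known result. For integers $\rho,\sigma,h\ge0$, let
$$\kappa(\rho,\sigma,h)=\min_{0\le s\le\min(\rho,h)}\{(h-s)(\rho-s)+s\sigma\},$$
and let $\mu\in\{1,2\}$ be the number of minimizing integers $s$.

**Theorem 2.2** (Aoyagi and Watanabe [1]; see [13] for this form). For real matrices $U,V$ of sizes $\rho\times h$ and $h\times\sigma$,
$$\operatorname{vol}\{\|U\|,\|V\|\le1,\ \|UV\|\le\varepsilon\}\asymp\varepsilon^{\kappa(\rho,\sigma,h)}(\log1/\varepsilon)^{\mu-1}.$$
If $r=\operatorname{rank}Q$, the RLCT of $\|AB-Q\|^2$ on any sufficiently large ball of real matrices is
$$\lambda_{\rm MF}=\tfrac12\{r(M+N-r)+\kappa(M-r,N-r,H-r)\}.$$

The value obtained in [9] is $\lambda_+:=\lambda_{\rm MF}-N/2$.

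## 3. Main Theorem

For a true topic $k\in[H_0]$, let $W_k=\{i:(A_0)_{ik}>0\}$ be its vocabulary and $D_k=\{j:(B_0)_{kj}>0\}$ its set of documents.

**Definition 3.1 (Separable truth).** The pair $(A_0,B_0)$ is *separable* if the words and documents can be numbered so that:

1. the leading $H_0\times H_0$ block $Q_{11}$ of $Q$ is invertible and has a positive diagonal;
2. for each $k\le H_0$, column $k$ of $Q$ has support $W_k$, and row $k$ has support $D_k$.

Positive full-rank factors are separable. So are factors in which each topic has an anchor word (used by no other topic) and a pure document (using no other topic), whatever their other entries are.

For a separable truth, let $\nu$ be the total number of zero entries of $A_0$ and $B_0$. Let $e$ be the number of nonzero entries of $Q_{11}$. Put
$$h=H-H_0,\qquad E=H_0(M+N)+\nu-e.$$

For a set $I$ of words, let $I^*=\{j:Q_{ij}>0\text{ for all }i\in I\}$. Define $J^*$ symmetrically for a set $J$ of documents. As in formal concept analysis [7], $I^{**}$ is the *closure* of $I$, and $I$ is *closed* if $I=I^{**}$. The same terms apply to $J$. Put
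$$\rho(I)=|I\setminus[H_0]|,\qquad\sigma(J)=|J\setminus[H_0]|,$$
$$c(I,J)=2M+2N-|I|-|I^*|-|J|-|J^*|.$$

**Definition 3.2 (Triples).** A *triple* $(I,J,s)$ consists of closed sets $I\ne\emptyset$ and $J$ with $Q>0$ on $I\times J$, and an integer $0\le s\le\min(h,\rho(I))$. We require $s\ge1$ if $I$ contains no $W_k$. The cost of the triple is
$$f(I,J,s)=h\,c(I,J)+(h-s)(\rho(I)-s)+s\,\sigma(J).$$
Call $I$ *topical* if it is a union of sets $W_k$, and $J$ *topical* if it is a possibly empty union of sets $D_k$. The triple is *unobstructed* if $I$ or $J$ is topical, or if $s\in\{0,h\}$.

Let $f_{\min}$ be the least cost of a triple, and $f_{\rm un}$ the least cost of an unobstructed triple.

**Theorem 3.3 (Main Theorem).** For every separable truth and every $H\ge H_0$,
$$\tfrac12(E-N+f_{\min})\le\lambda\le\tfrac12(E-N+f_{\rm un}).$$
Thus, whenever some triple of least cost is unobstructed,
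$$\boxed{\lambda=\tfrac12\{H_0(M+N)-N+\nu-e+f_{\min}\}.}\tag{2}$$
This holds in each of the following cases.

- (a) Every nonzero row of $Q$ has the same support as one of the first $H_0$ rows.
- (b) Every column of $Q$ has the same support as one of the first $H_0$ columns.
- (c) $H\le H_0+1$.
- (d) At least $N+h$ rows of $Q$ are positive.
- (e) $N-N'\ge H_0+h(M+2N')$, where $N'$ is the number of columns of $Q$ that contain a zero.

If $h=0$, then $m=1$. If all triples of least cost share one pair $(I,J)$, and $I$ or $J$ is topical, then $m$ is the number of these triples.

Case (a) includes disjoint vocabularies, mixed in any pattern. Case (b) includes single-topic documents with overlapping vocabularies. Neither restricts $H$, and no genericity of the nonzero entries is assumed.

For positive factors, the only pair is $([M],[N])$, with $c=\nu=0$ and $e=H_0^2$. Then (2) reads $\lambda=\lambda_+$, and we recover the theorem of [9] together with its multiplicity.

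The second result does not need separability. Let
$$\tau=M+N-\max_{I\ne\emptyset}(|I|+|I^*|).$$
This is the least number of words and documents whose deletion removes all zeros of $Q$, when at least one word is kept. It is positive exactly when $Q$ has a zero.

**Theorem 3.4.** Let $Q=A_0B_0$ be arbitrary and $H\ge H_0$.

1. If $Q$ has a zero, then $\lambda\ge\lambda_++\frac12$. If some nonzero row has a zero, then $\lambda\ge\lambda_++H-\frac12$. The latter bound is sharp for every $H\ge2$.
2. If $H\ge M$, then $\tau H-N/2\le\lambda\le\tau H+M(M+N)$.

*Sketch of Proof of Main Theorem.* Separability lets us eliminate $H_0$ topics by a Schur complement that respects the zero pattern. The remaining $h$ topics can vanish at different rates in different coordinates. A Fourier transform and Minkowski's inequality reduce the estimate to topics that all have the same rates. Each dyadic scale then contributes the cost of one triple, which gives the lower bound. Conversely, an unobstructed triple yields a set of non-negative parameters with the matching volume. Appendix A gives the details.

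Block elimination goes back to [1]. Decomposing by the sizes of singular values is used for MF in [13]. Applying Hölder-type inequalities to characteristic functions is a classical device in anti-concentration theory [8].

## 4. Examples

**One zero.** Let $H_0=2$, and let $(A_0)_{21}$ and $(B_0)_{21}$ be the only zeros of the factors. Then $Q_{21}$ is the only zero of $Q$, $\nu=2$ and $e=3$. Case (a) applies, and every pair has $c=2$, $\rho=M-2$ and $\sigma=N-2$. Hence
$$\lambda=\lambda_++H-\tfrac12.$$
This proves the sharpness claimed in Theorem 3.4.

**One anchor word and one pure document per topic.** Let $2\le H_0<\min(M,N)$. Suppose the leading blocks of $A_0$ and $B_0$ are positive diagonal matrices and all entries outside these blocks are positive. Every pair has $\rho=M-H_0$, $\sigma=N-H_0$ and $c\ge2H_0$. Equality holds for $([M],[M]^*)$, and $[M]$ is topical. Hence
$$\lambda=\lambda_++\tfrac32H_0(H_0-1)+H_0(H-H_0).$$

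For $M=10$, $N=5$ and $H_0=2$, these formulas give the following values of $\lambda$.

| Truth | $H=2$ | $H=3$ | $H=4$ | $H=5$ |
|---|---|---|---|---|
| Positive [9] | 10.5 | 12 | 13.5 | 15 |
| One zero | 12 | 14.5 | 17 | 19.5 |
| Anchor words and pure documents | 13.5 | 17 | 20.5 | 24 |

**Disjoint collections.** Let $Q$ be block diagonal with at least two blocks. Suppose block $g$ has size $M_g\times N_g$ and positive full-rank factors with $r_g$ topics. Then $\nu=\sum_gr_g(M+N-M_g-N_g)$ and $e=\sum_gr_g^2$. Formula (2) holds with
$$f_{\min}=\min_g\min\bigl\{2hN,\ \ h(M+2N-M_g-N_g),\ \ 2h(M+N-M_g-N_g)+\kappa(M_g-r_g,N_g-r_g,h)\bigr\}.$$
The first term comes from the pair $([M],\emptyset)$. The second comes from the words of block $g$ with $J=\emptyset$, and the third from the words and documents of block $g$. For the $2\times2$ identity matrix we get $\lambda=2H$.

## 5. Discussion and Conclusion

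For a positive truth, the learning coefficient stops growing at $(M-1)N/2$, so further topics cost nothing at order $\log n$. Theorem 3.4 shows that a single zero destroys this saturation. A model selection criterion based on $\lambda_+$ therefore underestimates the penalty for every sparse truth, by an amount that is unbounded in $H$.

Three questions remain. First, we do not determine $\lambda$ for separable truths with $f_{\min}<f_{\rm un}$. The lower bound ignores the signs of the surplus topics, and positivity may prevent the cancellation that an obstructed triple needs. Second, we do not determine $m$ when several pairs tie. Third, as in [9], we do not treat priors that vanish or diverge on the boundary.

## Appendix A. Proof of Main Theorem

### A.1. Removing the simplex constraints

Fix $C_0>1$. Let $\mathcal W(\varepsilon)$ be the set of non-negative pairs $(A,B)$ such that the column sums of $A$ lie in $[1/C_0,C_0]$ and $\Delta(AB)\le\varepsilon^2$. This set is bounded. For every $Q$,
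$$\operatorname{vol}\mathcal W(\varepsilon)\asymp\varepsilon^{N+2\lambda}(\log1/\varepsilon)^{m-1}.\tag{3}$$

To see this, take stochastic $A,B$, and vectors $d\in[1/C_0,C_0]^H$ and $\gamma\in[\frac12,2]^N$. The map
$$(A,B,d,\gamma)\mapsto\bigl(A\operatorname{diag}d,\ (\operatorname{diag}d)^{-1}B\operatorname{diag}\gamma\bigr)$$
is bi-Lipschitz, and its image contains $\mathcal W(\varepsilon)$ for small $\varepsilon$. The new product $AB\operatorname{diag}\gamma$ has column sums $\gamma$. So its $\Delta$-value is $O(\varepsilon^2)$ exactly when $\Delta(AB)=O(\varepsilon^2)$ and every $\gamma_j=1+O(\varepsilon)$. Now (3) follows from (1).

By (3), we may multiply $\varepsilon$ by constants, enlarge $C_0$, and restrict to $\varepsilon=2^{-L}$.

### A.2. Algebraic preparation

For $k,l\le H_0$, write $k\preceq l$ if $Q_{kl}>0$. Since $Q>0$ on $W_k\times D_k$, Definition 3.1 gives
$$k\preceq l\iff k\in W_l\iff l\in D_k\iff W_k\subset W_l\iff D_l\subset D_k.$$
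Thus $\preceq$ is a preorder. The $H_0\times H_0$ matrices supported on $\{k\preceq l\}$ form a unital algebra $\mathcal A$ of dimension $e$, which is therefore closed under inversion. The closure of word $k$ is $D_k^*=W_k$, and the closure of document $k$ is $D_k$. So a closed $I$ contains $k\le H_0$ exactly when it contains $W_k$, and likewise for $J$.

We split words and documents into the first $H_0$ and the rest, using block subscripts $1$ and $2$. A dot denotes all rows or all columns. Call an $M\times N$ matrix *small on $\mathcal Z$* if its entries are $O(1)$, and $O(\varepsilon^2)$ on $\mathcal Z$.

**Lemma A.1.** If $P,P',P''$ are small on $\mathcal Z$ and $P'_{11}$ has a bounded inverse, then $P_{\bullet1}(P'_{11})^{-1}P''_{1\bullet}$ is small on $\mathcal Z$.

*Proof.* Setting the entries on $\mathcal Z$ to zero changes the product by $O(\varepsilon^2)$. Afterwards $(P'_{11})^{-1}\in\mathcal A$. A nonzero term $P_{ik}((P'_{11})^{-1})_{kl}P''_{lj}$ then requires $i\in W_k\subset W_l$ and $j\in D_l$, so $(i,j)\notin\mathcal Z$. ∎

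For $A$ of size $M\times h$ and $B$ of size $h\times N$, put $R=Q-AB$ and
$$\Pi(A)=A_2-Q_{21}Q_{11}^{-1}A_1,\quad\Pi'(B)=B_2-B_1Q_{11}^{-1}Q_{12},\quad\Gamma=\mathrm{Id}-B_1Q_{11}^{-1}A_1.$$
Then $\Pi(A_0)=0$, $\Pi'(B_0)=0$ and $\det\Gamma=\det R_{11}/\det Q_{11}$. When $R_{11}$ is invertible,
$$\operatorname{Sc}(R):=R_{22}-R_{21}R_{11}^{-1}R_{12}=-\Pi(A)\Gamma^{-1}\Pi'(B),\tag{4}$$
$$\Pi(A)\Gamma^{-1}=A_2-R_{21}R_{11}^{-1}A_1.\tag{5}$$
For (4), eliminate the blocks $Q_{11}$ and $\mathrm{Id}$ of $\begin{pmatrix}Q&A\\B&\mathrm{Id}\end{pmatrix}$ in both orders, using $\operatorname{Sc}(Q)=0$. For (5), multiply by $\Gamma$ and use $A_1\Gamma=R_{11}Q_{11}^{-1}A_1$.

### A.3. Eliminating $H_0$ topics

A *topic* $(a_k,b_k)$ is a column of the left factor together with the matching row of the right factor. For a small constant $c_0>0$, let $\mathcal V(\varepsilon)$ be the set of real pairs $(A,B)$ with $h$ topics and entries in $[-1,1]$ such that
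$$\|a_k\|_\infty\ge c_0,\qquad|a_{ik}b_{kj}|\le\varepsilon^2\ \text{ for }(i,j)\in\mathcal Z\tag{6}$$
for every $k$, and $\|A_2B_2\|\le\varepsilon$. Its volume is $1$ if $h=0$.

**Lemma A.2.** For some constant $C$, $\operatorname{vol}\mathcal W(\varepsilon)\lesssim\varepsilon^E\operatorname{vol}\mathcal V(C\varepsilon)$.

*Proof.* On $\mathcal W(\varepsilon)$ we have $|\det(AB)_{11}|\gtrsim1$. By the Cauchy–Binet formula, there are $H_0$ topics, forming $(A',B')$, whose blocks $X=A'_1$ and $Y=B'_1$ have bounded inverses. Expanding the two determinants, we can number these topics so that $X_{kk}\gtrsim1$ and $Y_{k\pi(k)}\gtrsim1$ for some permutation $\pi$. There are finitely many such choices, so we fix one. Let $(A'',B'')$ be the other topics, and put $R=Q-A''B''$.

Since $X_{kk}Y_{k\pi(k)}>\varepsilon^2$, we have $k\preceq\pi(k)$ for all $k$. Following the cycles of $\pi$ gives $W_{\pi(k)}=W_k$. By non-negativity, each product $a_kb_k$ is small on $\mathcal Z$. Hence $A'_{ik}=O(\varepsilon^2)$ for $i\notin W_k$, and $B'_{kj}=O(\varepsilon^2)$ for $j\notin D_k$. These are $\nu$ entries.

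Fix $(A'',B'')$, these $\nu$ entries, and the $e$ remaining entries of $X$. The relation $A'B'=R+O(\varepsilon)$ gives $B'=X^{-1}R_{1\bullet}+O(\varepsilon)$, and then $A'_2=R_{21}Y^{-1}+O(\varepsilon)$. So for each $(A'',B'')$, the possible $(A',B')$ have volume
$$\lesssim\varepsilon^{2\nu}\,\varepsilon^{H_0(M+N)-\nu-e}=\varepsilon^E.$$
If any such $(A',B')$ exists, then $R_{11}$ has a bounded inverse and $\operatorname{Sc}(R)=O(\varepsilon)$.

Now keep $A''_1$ and $B''_1$, and replace $A''_2$ by $\Pi(A'')\Gamma^{-1}$ and $B''_2$ by $\Pi'(B'')$. Call the result $(\tilde A,\tilde B)$. For fixed $A''_1,B''_1$, this map is affine with Jacobian $\asymp1$ in absolute value. By (4), $\tilde A_2\tilde B_2=O(\varepsilon)$. By (5), $\tilde a_k$ is the image of $a_k$ under a bounded matrix with bounded inverse, so $\|\tilde a_k\|\asymp1$.

It remains to check the entries on $\mathcal Z$. By (5), $\tilde a_kb_k$ is obtained from $a_kb_k$ by subtracting the lower rows of $R_{\bullet1}R_{11}^{-1}(a_kb_k)_{1\bullet}$. Next, $\tilde a_k\tilde b_k$ is obtained from $\tilde a_kb_k$ by subtracting the right columns of $(\tilde a_kb_k)_{\bullet1}Q_{11}^{-1}Q_{1\bullet}$. Two applications of Lemma A.1 show that $\tilde a_k\tilde b_k$ is small on $\mathcal Z$. A constant rescaling now puts $(\tilde A,\tilde B)$ in $\mathcal V(C\varepsilon)$. ∎

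### A.4. The scales of one topic

This subsection does not use separability. Let $\varepsilon=2^{-L}$, and let the topic $(a,b)$ have entries in $[-1,1]$ and satisfy (6). Its *profile* is the sequence $\theta=(I_t,J_t)_{t\in[L]}$, where
$$I_t=\{i:|a_i|>2^{-t}\}^{**},\qquad J_t=\{j:|b_j|>2^{-(L+1-t)}\}^{**}.$$
The sets $I_t$ increase and the sets $J_t$ decrease. Put
$$x_i=\#\{t:i\notin I_t\}+\#\{t:i\notin J_t^*\},\qquad y_j=\#\{t:j\notin J_t\}+\#\{t:j\notin I_t^*\}.$$
By definition,
$$\sum_ix_i+\sum_jy_j=\sum_tc(I_t,J_t).\tag{7}$$

**Lemma A.3.** We have $Q>0$ on $I_t\times J_{t'}$ for all $t,t'$. Moreover,
$$I_t=\{i:x_i<t\},\quad J_t=\{j:y_j\le L-t\},\quad|a_i|\le2^{1-x_i},\quad|b_j|\le2^{1-y_j}.$$

*Proof.* If $|a_i|,|b_j|>2^{-L}$, then $(i,j)\notin\mathcal Z$ by (6). Taking closures preserves positivity on a rectangle, which proves the first claim. So the second count in $x_i$ vanishes for $i\in I_t$, and the second count in $y_j$ vanishes for $j\in J_t$. Monotonicity then gives the descriptions of $I_t$ and $J_t$.

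Let $u$ be the second count in $x_i$. If $u=0$, then $|a_i|\le2^{-x_i}$ by the definition of $I_t$. If $u>0$, then $i\notin J_u^*$, so some $j$ has $(i,j)\in\mathcal Z$ and $|b_j|>2^{-(L+1-u)}$. By (6), $|a_i|\le2^{1-L-u}\le2^{1-x_i}$. The bound on $b_j$ is symmetric. ∎

A monotone sequence in a fixed finite ordered set is determined by how often it takes each value. Hence there are only $L^{O(1)}$ profiles.

### A.5. The lower bound on $\lambda$

For $h=0$ the lower bound follows from Lemma A.2 and (3). Assume $h\ge1$.

**Reduction to one profile.** For a profile $\theta$, let $\mathcal S_\theta$ be the set of $a\in[-1,1]^M$ that produce the sequence $(I_t)$ and satisfy $\|a\|_\infty\ge c_0$ and $|a_i|\le2^{1-x_i}$. Define the measure
$$d\omega_\theta=\mathbf 1_{\mathcal S_\theta}(a)\exp\Bigl(-\tfrac12\sum_j4^{y_j}b_j^2\Bigr)\,da\,db.$$
By Lemma A.3, its density is $\gtrsim1$ at every topic with profile $\theta$.

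Let $T$ be an $(M-H_0)\times(N-H_0)$ matrix of independent standard Gaussians, and put
$$\psi_\theta(T)=\int\exp\bigl(\sqrt{-1}\,\langle T,(ab)_{22}\rangle/\varepsilon\bigr)\,d\omega_\theta.$$
This function is non-negative, because the integral over $b$ is the Fourier transform of a centered Gaussian. The identity $\mathbb E_Te^{\sqrt{-1}\langle T,P\rangle}=e^{-\|P\|^2/2}$ and Minkowski's inequality give
$$\operatorname{vol}\mathcal V(\varepsilon)\lesssim\mathbb E_T\Bigl(\sum_\theta\psi_\theta\Bigr)^h\le\Bigl(\sum_\theta\Psi_\theta^{1/h}\Bigr)^h,\tag{8}$$
where
$$\Psi_\theta=\mathbb E_T\psi_\theta^h=\int e^{-\|A_2B_2\|^2/2\varepsilon^2}\,d\omega_\theta^{\otimes h}.$$
In $\Psi_\theta$ all topics have the same profile. Writing $U=A_2$ and integrating over $B$, we obtain
$$\Psi_\theta\asymp2^{-h\sum_jy_j}\int_{\mathcal S_\theta^h}\prod_{j>H_0}\det(\mathrm{Id}+4^{L-y_j}U^\top U)^{-1/2}\,dA.\tag{9}$$

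**The triple at each scale.** Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $U$, padded with zeros. Put
$$s_t=\#\{p:\varsigma_p>\sqrt{Mh}\,2^{-t}\},\qquad z_p=\#\{t\in[L]:s_t<p\}.$$
Then $t\le z_p$ exactly when $s_t<p$. Also $\varsigma_p\lesssim2^{-z_p}$, and $\varsigma_p\asymp2^{-z_p}$ if $z_p<L$.

The rows of $A$ outside $I_t$ have entries of size at most $2^{-t}$, so $s_t\le\min(h,\rho(I_t))$. Choose a constant $t_0$ with $\sqrt{Mh}\,2^{-t_0}<c_0$, and let $t\ge t_0$. Then $I_t\neq\emptyset$. If $I_t$ contains no $W_k$, it is disjoint from $[H_0]$. In that case an entry of size at least $c_0$ lies in $U$, so $s_t\ge1$. Thus $(I_t,J_t,s_t)$ is a triple for all $t\ge t_0$.

We now fix the sequence $(s_t)$ and bound its contribution to (9).

**The integrand.** The $j$th factor in (9) is $\lesssim2^{-\sum_p(L-y_j-z_p)_+}$. By Lemma A.3, $(L-y_j-z_p)_+$ counts the $t$ with $s_t\ge p$ and $j\in J_t$. So the integrand is
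$$\lesssim2^{-\sum_ts_t\sigma(J_t)}.\tag{10}$$

**The domain.** Discard the null set where $U$ is rank deficient. Apply Gaussian elimination to $U$, always pivoting on a remaining entry of largest absolute value. Fix one of the finitely many pivot orders, and permute rows and columns so that the pivots $d_1,d_2,\dots$ lie on the diagonal. Let $i(p)$ be the word in row $p$.

All multipliers are at most $1$ in size, so $U$ is equivalent to $\operatorname{diag}(d_q)$ through bounded matrices with bounded inverses. Since also $|d_{q+1}|\le2|d_q|$, we get $|d_q|\lesssim\varsigma_q\lesssim2^{-z_q}$.

Consider the entry $(p,k)$ and put $q=\min(p,k)$. After $q-1$ elimination steps, it has size at most $|d_q|$. It then equals $U_{pk}$ minus a function of lexicographically earlier entries. Given those entries, $U_{pk}$ therefore lies in an interval of length
$$\lesssim\min(2^{-x_{i(p)}},2^{-z_q})=2^{-x_{i(p)}-(z_q-x_{i(p)})_+}.$$
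The number $(z_q-x_{i(p)})_+$ counts the $t$ with $i(p)\in I_t$ and $p,k>s_t$. For each $t$, at least $(h-s_t)(\rho(I_t)-s_t)$ entries satisfy these conditions. By Fubini's theorem, the part of $\mathcal S_\theta^h$ with the given sequence $(s_t)$ has volume
$$\lesssim2^{-h\sum_ix_i-\sum_t(h-s_t)(\rho(I_t)-s_t)}.\tag{11}$$

**Summation.** Combining (7) and (9)–(11) gives
$$\Psi_\theta\lesssim\sum_{(s_t)}2^{-\sum_tf(I_t,J_t,s_t)}.\tag{12}$$
The values of $f$ are at least $f_{\min}$ for $t\ge t_0$, and non-negative for $t<t_0$. There are $L^{O(1)}$ profiles and sequences $(s_t)$. Hence (8) gives $\operatorname{vol}\mathcal V(\varepsilon)\lesssim L^{O(1)}\varepsilon^{f_{\min}}$. By Lemma A.2 and (3),
$$N+2\lambda\ge E+f_{\min}.$$

Now suppose that the triples of least cost share one pair, and that there are $\mu$ of them. Let $d$ count the $t$ at which $(I_t,J_t)$ is not that pair. Let $d'$ count the $t$ at which $s_t$ is not one of the $\mu$ optimal values. Since costs are integers,
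$$\sum_tf(I_t,J_t,s_t)\ge Lf_{\min}+(d+d')/2-O(1).$$
There are $(1+d)^{O(1)}$ profiles with a given $d$, and $\lesssim L^{\mu-1}(1+d')^{O(1)}$ sequences with a given $d'$. So (12) gives $\Psi_\theta\lesssim L^{\mu-1}\varepsilon^{f_{\min}}2^{-d/2}$. Summing over $d$ in (8) and applying Lemma A.2, we obtain
$$\operatorname{vol}\mathcal W(\varepsilon)\lesssim\varepsilon^{E+f_{\min}}(\log1/\varepsilon)^{\mu-1}.\tag{13}$$

### A.6. The upper bound on $\lambda$

Fix a triple $(I,J,s)$, and write $\rho=\rho(I)$ and $\sigma=\sigma(J)$. In this subsection put
$$x_i=\mathbf 1_{i\notin I}+\mathbf 1_{i\notin J^*},\qquad y_j=\mathbf 1_{j\notin J}+\mathbf 1_{j\notin I^*}.$$
These exponents vanish on $I$ and $J$, and they sum to $c(I,J)$. They satisfy $x_i+y_j\ge2$ on $\mathcal Z$. Indeed, for $(i,j)\in\mathcal Z$, the condition $i\in I$ forces $y_j=2$, and $j\in J$ forces $x_i=2$. Otherwise both are at least $1$.

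For each matrix size, let $\mathcal C$ be the open cone of positive matrices whose largest entry is less than twice the smallest. Choose small constants $\eta\gg\delta\gg\delta'>0$. Let $\mathcal P(\varepsilon)$ consist of the pairs $(U,V)$ of sizes $\rho\times h$ and $h\times\sigma$ such that:

- $\|U\|,\|V\|\le\delta$ and $\|UV\|\le\varepsilon$;
- $U\in\mathcal C$ unless $I$ is topical, and $V\in\mathcal C$ unless $J$ is topical;
- $\|U\|\ge\delta'$ if $I$ contains no $W_k$.

**Lemma A.4.** For large $C$ and $C_0$, $\operatorname{vol}\mathcal W(C\varepsilon)\gtrsim\varepsilon^{E+hc(I,J)}\operatorname{vol}\mathcal P(\varepsilon)$.

*Proof.* We first build the $h$ surplus topics. Index the rows of $U$ by $I\setminus[H_0]$ and the columns of $V$ by $J\setminus[H_0]$, and pad both with zeros. Put
$$\bar A=A_0\Xi+U+A^{\rm out},\qquad B''=\Theta B_0+V+B^{\rm out}.$$
Here the rows $k\in I\cap[H_0]$ of $\Xi$ have entries in $[1,2]$, and the columns $k\in J\cap[H_0]$ of $\Theta$ have entries in $[\eta,2\eta]$. The rows $i\notin I$ of $A^{\rm out}$ have entries in $[\varepsilon^{x_i},2\varepsilon^{x_i}]$, and the columns $j\notin J$ of $B^{\rm out}$ have entries in $[0,\varepsilon^{y_j}]$. All other entries of these four matrices are zero.

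These are linear coordinates on $(\bar A,B'')$. Indeed, the leading blocks of $A_0$ and $B_0$ are invertible, and the true topics used are supported in $I$ and in $J$, respectively. So the resulting set has volume $\asymp\varepsilon^{hc(I,J)}\operatorname{vol}\mathcal P(\varepsilon)$.

The matrix $B''$ is non-negative and $O(\eta)$. Each row of $\bar A$ is positive, with ratios of entries at most $3$, and the column sums of $\bar A$ are $\asymp1$. Set
$$A''=\bar A\,(\mathrm{Id}+B''_1Q_{11}^{-1}\bar A_1)^{-1}.$$
For small $\eta$, the map $\bar A\mapsto A''$ is $C^1$-close to the identity on a fixed ball. It is therefore injective with Jacobian $\asymp1$. By the bound on ratios, it changes each entry by a factor in $[\frac12,2]$. Thus $A''>0$, and $A''B''$ is $O(\eta)$ and small on $\mathcal Z$. Moreover $A''\Gamma^{-1}=\bar A$. So for $R=Q-A''B''$, equation (4) gives
$$\|\operatorname{Sc}(R)\|=\|\Pi(\bar A)\Pi'(B'')\|\le\|UV\|+O(\varepsilon)=O(\varepsilon).$$

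We next build the other $H_0$ topics. Let $R^\circ$ be $R$ with its entries on $\mathcal Z$ set to zero. For $X\in\mathcal A$ in a small fixed neighborhood of $(A_0)_1$, put
$$A'=R^\circ_{\bullet1}(R^\circ_{11})^{-1}X,\qquad B'=X^{-1}R^\circ_{1\bullet}.$$
Since $X$ and $R^\circ_{11}$ lie in $\mathcal A$, these matrices vanish wherever $A_0$ and $B_0$ do. They are close to $A_0$ and $B_0$, so their other entries are bounded below by a positive constant. Also $A'_1=X$ and $A'B'=R+O(\varepsilon)$.

Let the $\nu$ zero entries range over $[0,\varepsilon^2]$. Perturb the $H_0(M+N)-\nu-e$ nonzero entries outside $X$ by at most $\varepsilon$. Together with the choice of $X$, this gives volume $\gtrsim\varepsilon^E$. All the resulting parameters lie in $\mathcal W(C\varepsilon)$. ∎

It remains to estimate $\operatorname{vol}\mathcal P(\varepsilon)$ for an unobstructed triple. If one of $\rho,\sigma,h$ is zero, this volume is $\asymp1$ and the bounds below are immediate. Assume that all three are positive.

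Suppose first that $J$ is topical. The cone $\mathcal C$ contains matrices of every positive rank, obtained by perturbing the all-ones matrix. So for every $U\ne0$ there are invertible $g_1,g_2$ with $g_1Ug_2\in\mathcal C$. By compactness of the unit sphere, finitely many pairs $(g_1,g_2)$ suffice. The map $(U,V)\mapsto(g_1Ug_2,g_2^{-1}V)$ changes volumes and the norms of $U$, $V$ and $UV$ by bounded factors. Hence the restriction $U\in\mathcal C$ does not change the order of the volume. If $I$ is topical, the symmetric argument removes the restriction on $V$.

When $I$ contains some $W_k$, Theorem 2.2 now applies directly. Otherwise, restrict to $|U_{11}|\asymp\|U\|\asymp1$ and eliminate this entry. In the new coordinates, $\|UV\|\asymp\|v\|+\|U'V'\|$, where $v\in\mathbb R^\sigma$ and $U',V'$ have sizes $(\rho-1)\times(h-1)$ and $(h-1)\times\sigma$. Theorem 2.2 gives the exponent
$$\sigma+\kappa(\rho-1,\sigma,h-1)=\min_{1\le s\le\min(\rho,h)}\{(h-s)(\rho-s)+s\sigma\},$$
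with the same number of minimizers on both sides. In either case, Lemma A.4 yields
$$\operatorname{vol}\mathcal W(C\varepsilon)\gtrsim\varepsilon^{E+\min_sf(I,J,s)}(\log1/\varepsilon)^{\mu-1},\tag{14}$$
where $s$ ranges over the values allowed by Definition 3.2 and $\mu$ counts the minimizers.

Suppose finally that neither set is topical. If $s=0$, taking $\|U\|\le\varepsilon$ gives $\operatorname{vol}\mathcal P(\varepsilon)\gtrsim\varepsilon^{h\rho}$. If $s=h$, taking $\|V\|\le\varepsilon$ gives $\operatorname{vol}\mathcal P(\varepsilon)\gtrsim\varepsilon^{h\sigma}$.

Thus $N+2\lambda\le E+f_{\rm un}$. The claim about $m$ for a single optimal pair follows from (3), (13) and (14). For $h=0$, Lemmas A.2 and A.4 give $\operatorname{vol}\mathcal W(\varepsilon)\asymp\varepsilon^E$, so $m=1$.

### A.7. Cases (a)–(e)

A closed set is the union of the closures of its elements.

- In case (a), each word with a nonzero row has some $W_k$ as its closure. If $I$ contains a word with a zero row, then $J=\emptyset$. So $I$ or $J$ is topical.
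- In case (b), every closed $J$ is topical for the same reason.
- In case (c), $s\in\{0,h\}$ always holds.
- In case (d), every closed $I$ contains all positive rows, so $\rho\ge\sigma+h$. Then $f(I,J,s)-f(I,J,h)=(h-s)(\rho-s-\sigma)\ge0$.
- In case (e), every closed $J$ contains all positive columns. A triple with $s\ge1$ therefore costs at least $N-N'-H_0\ge h(M+2N')\ge f([M],[M]^*,0)$.

In each case, some triple of least cost is unobstructed. This completes the proof of the Main Theorem. ∎

## Appendix B. Proof of Theorem 3.4

**Part 1.** Let $Q_{ij}=0$, and choose $i'$ with $Q_{i'j}>0$. Let $T_t$ be the matrix that adds $t$ times row $i'$ to row $i$. Take $t$ uniform on $[-\varepsilon,\varepsilon]$, and an independent Haar-distributed $H\times H$ orthogonal matrix $\Omega$. The map $g(A,B)=(T_tA\Omega,\Omega^\top B)$ preserves volume, and
$$g^{-1}\mathcal W(\varepsilon)\subset\mathcal B:=\{\|A\|,\|B\|\le C,\ \|AB-Q\|\le C\varepsilon\}.$$
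Consequently,
$$\operatorname{vol}\mathcal W(\varepsilon)=\int_{\mathcal B}\Pr\{g(A,B)\in\mathcal W(\varepsilon)\}\,dA\,dB.$$
By Theorem 2.2, $\operatorname{vol}\mathcal B\lesssim\varepsilon^{2\lambda_{\rm MF}}(\log1/\varepsilon)^{O(1)}$. The event requires $|(AB)_{ij}+t(AB)_{i'j}|\le\varepsilon^2$, which has probability $O(\varepsilon)$. By (3), $\lambda\ge\lambda_++\frac12$.

Suppose also that row $i$ of $Q$ is nonzero, and fix $t$ satisfying the last inequality. Row $i$ of $T_tA$ and column $j$ of $B$ have norms $\asymp1$ and inner product $O(\varepsilon^2)$. After rotation by $\Omega$ and normalization, they lie within $O(\varepsilon^2)$ of a uniformly random orthonormal pair $(u,v)$. Membership in $\mathcal W(\varepsilon)$ forces $|u_kv_k|\lesssim\varepsilon^2$ for every $k$, by non-negativity.

Multiply $u$ and $v$ by independent uniform factors in $[1,2]$. The new pair has a bounded density on the hypersurface $\{u\cdot v=0,\ 1\le\|u\|,\|v\|\le2\}$. Where $|u_l|$ is the largest coordinate of $u$, this hypersurface is a graph with bounded slope over the coordinates other than $v_l$. The $H-1$ conditions with $k\ne l$ therefore have probability $\lesssim(\varepsilon^2\log1/\varepsilon)^{H-1}$. By (3), $N+2\lambda\ge2\lambda_{\rm MF}+2H-1$, as claimed. Sharpness was shown in Section 4.

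**Part 2.** After a constant rescaling, every topic of a point in $\mathcal W(\varepsilon)$ satisfies (6). Once $I_t\ne\emptyset$, we also have $J_t^*\ne\emptyset$, and so $c(I_t,J_t)\ge2\tau$. By Lemma A.3 and (7), one topic ranges over a set of volume $\lesssim L^{O(1)}\varepsilon^{2\tau}$. Taking the product over $H$ topics gives $N+2\lambda\ge2\tau H$.

For the upper bound, choose $I\ne\emptyset$ with $|I|+|I^*|=M+N-\tau$. Choose $H-M$ topics with $a_i\in[1,2]$ on $I$, with $b_j\in[0,\eta]$ on $I^*$, and with all other entries in $[0,\varepsilon^2]$. Each ranges over a set of volume $\asymp\varepsilon^{2\tau}$.

Let $P$ be the sum of their products, restricted to $I\times I^*$. For small $\eta$ we have $Q-P\ge0$. Take the remaining $M$ topics to be $(\mathrm{Id},Q-P)$, with an arbitrary number in $[0,\varepsilon^2]$ added to each entry. The total product is $Q+O(\varepsilon^2)$. By (3),
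$$N+2\lambda\le2\tau(H-M)+2M(M+N).$$
This implies the stated bound. ∎
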